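\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\CT}{CT}

\begin{document}
\title{Majority-Logic Decoding with Independent Votes Achieves Capacity Only on Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ly, Soljanin and Whiting showed that majority-logic decoding (MLD) is reliable on codes of fixed locality and superlogarithmic availability. Such codes have vanishing rate. We ask whether MLD can reach capacity when locality, availability and the number of decoding steps are all unrestricted. We consider binary linear codes on binary memoryless symmetric channels. Each bit is decoded by a tree of parity gates and hard-decision vote gates whose leaves are distinct coordinates. Votes may be weighted by channel reliabilities, and earlier decisions may be fed back. We prove that, unless the channel is an erasure channel, every such scheme with vanishing block error probability misses capacity by a gap that depends only on the channel. Without feedback, vanishing bit error probability suffices. This covers Gallager's algorithms A and B on every LDPC ensemble, as long as the decoding neighborhoods are cycle-free. For one-step decoders we bound the rate explicitly by the second McEliece--Rodemich--Rumsey--Welch function, which is a vanishing fraction of capacity at high noise. Both proofs move the code to an auxiliary channel with quantum side information. Independence of the votes cannot be dropped: two rounds of MLD with dependent votes achieve the capacity of the binary symmetric channel with vanishing bit error probability.
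\end{abstract}

\section{Introduction}
In a locally recoverable code (LRC) with locality $r$ and availability $t$, every symbol equals the parity of each of $t$ disjoint sets of at most $r$ other symbols. On a memoryless channel these parities are independent votes, and majority-logic decoding (MLD)~\cite{Reed,Massey} outputs their majority. Ly, Soljanin and Whiting~\cite{LSW} bounded its bit error rate (BER) on the binary symmetric channel $\mathrm{BSC}(p)$ by $(1-(1-2p)^{2r})^{t/2}$. They deduced that the block error rate (BLER) vanishes for every $p<1/2$ when $r$ is fixed and $t=\omega(\log n)$. They proposed MLD as a low-complexity alternative to the typicality decoder used to study the capacity of LRCs~\cite{Mazumdar}. This raises the question of how much rate one gives up by insisting on MLD.

With $r$ fixed and $t\to\infty$ the rate vanishes, since it is at most about $t^{-1/r}$~\cite{TB,KT}. However, the BER vanishes as soon as $t(1-2p)^{2r}\to\infty$, so $r$ may grow like $\log t$. At that boundary the same bounds give only about $(1-2p)^2$, which exceeds the capacity. Massey~\cite{Massey} found limits on threshold decoding of rate-$1/2$ convolutional codes, but they rely on the convolutional structure.

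Voting can also be iterated. This gives positive rates on the BSC~\cite{Gallager} and achieves capacity on the binary erasure channel (BEC)~\cite{LMSS}. The converses that we know for iterated voting restrict the code. Those of~\cite{Gallager,BKLM,SU} give a gap that vanishes as the check degrees grow. Bazzi, Richardson and Urbanke~\cite{BRU} optimized Gallager's algorithm A over standard irregular ensembles, and Hassani and Urbanke~\cite{HU} analyzed quantized decoders for polar codes. These results leave open whether spatial coupling, growing degrees or highly redundant parity checks could carry majority logic to capacity. We show that they cannot.

Our proofs construct a channel of smaller capacity on which the same code is still decodable, and they build on two earlier ideas. The first is to give the receiver a quantum state that can be measured differently for each message bit. Kerenidis and de Wolf~\cite{KdW} introduced this for locally decodable codes, using the entropy bound of~\cite{ANTV}. As we recall, Alrabiah and Guruswami~\cite{AG} used classical--quantum channels of the kind below to derive bounds on rate versus minimum distance; we use none of their results. The second idea is that a hard decision wastes information that a soft decision keeps. Mossel~\cite{Mossel} and Jain, Koehler, Liu and Mossel~\cite{JKLM} exploited this for broadcasting on trees, where there are no parity gates. For us the main difficulty is that a parity gate of large fan-in magnifies any degradation of the channel without limit.

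\subsection*{Contributions}
All results concern binary linear codes on binary memoryless symmetric (BMS) channels.
\begin{itemize}
\item \textbf{A gap for any number of steps.} On every BMS channel other than an erasure channel, hard-decision decoders with independent votes are bounded away from capacity (Theorem~\ref{thm:main}). The gap does not depend on the code, the depth or the fan-in. On the BSC it remains a constant fraction of capacity as $p\to1/2$.
\item \textbf{An explicit bound for one step.} With or without feedback, reliable one-step MLD has rate at most the second linear programming bound of~\cite{MRRW} (Theorem~\ref{thm:one}). The bound is evaluated at relative distance $2p(1-p)$ for $\mathrm{BSC}(p)$ and $p/2$ for $\mathrm{BEC}(p)$, although nothing is assumed about the minimum distance.
\item \textbf{Independence is necessary.} If recovery sets need only be disjoint within each round, two rounds achieve the capacity of the BSC with vanishing BER (Proposition~\ref{prop:two}).
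\end{itemize}

Section~\ref{sec:model} defines the channels and decoders. Section~\ref{sec:analysis} contains the theorems and proofs. Section~\ref{sec:num} evaluates the one-step bound, and Section~\ref{sec:conc} lists open questions.

Entropies are in bits, and $h$ is the binary entropy function. For $c\in\mathbb F_2^n$ and $R\subseteq[n]$ we write $c(R)=\sum_{j\in R}c_j$. The constant term of a Laurent polynomial in $z$ is denoted by $\CT$. For $0\le x\le1$ we put
\[
f(x)=1-h\Big(\frac{1-\sqrt x}{2}\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{x^i}{2i(2i-1)}.
\]
This function is convex, with $f(0)=0$, $f(1)=1$ and $f'\ge1/2$.

\section{Majority-Logic Decoding with Independent Votes}\label{sec:model}
\subsection{Channels}
We use the standard description of a BMS channel $W$ as a mixture of BSCs~\cite{RU}. The coordinates have i.i.d.\ \emph{strengths} $\theta_1,\dots,\theta_n\in[0,1]$, independent of the codeword and known to the receiver. Given the strengths, the received bit $y_j$ differs from $c_j$ with probability $(1-\sqrt{\theta_j})/2$, independently over $j$. With $\bar\theta=\E\theta_1$, we have
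\[
\Capa(W)=\E f(\theta_1)\ge f(\bar\theta).
\]
For $\mathrm{BSC}(p)$, $\theta_1=(1-2p)^2$. An \emph{erasure channel} is one with $\theta_1\in\{0,1\}$ almost surely.

\subsection{Decoders}
Let $\C$ be a binary linear $[n,k]$ code, from which a uniformly random codeword is sent.

\begin{definition}
A \emph{voting tree} on a subcode $\D\subseteq\C$ is a finite rooted tree in which each node $v$ carries a linear functional $\varphi_v:\D\to\mathbb F_2$ and outputs a guess of its value. There are three kinds of nodes.
\begin{enumerate}
\item A \emph{leaf} is a coordinate $j$. It has $\varphi_j(c)=c_j$ and outputs $y_j$. Different leaves are different coordinates.
\item A \emph{parity node} carries the sum of its children's functionals and outputs the sum of their guesses.
\item A \emph{vote node} carries the same functional as each of its children. It outputs one bit computed from their guesses. Its rule may be randomized and may depend on all the strengths. Except at the root, the rule must be symmetric: complementing all inputs complements the output.
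\end{enumerate}
The tree is \emph{one-step} if its root is a vote node whose children are parities of leaves.
\end{definition}

A one-step tree is thus a family of disjoint \emph{recovery sets} $R_1,\dots,R_t$, that is, sets for which $c(R_l)$ equals the root functional on $\D$.

\begin{definition}
A \emph{tree decoder} for $\C$ consists of a basis $\varphi_1,\dots,\varphi_k$ of the linear functionals on $\C$, called the message bits, and voting trees $T_1,\dots,T_k$. The tree $T_i$ is on the subcode $\C_{i-1}=\{c\in\C:\varphi_1(c)=\dots=\varphi_{i-1}(c)=0\}$ and has root functional $\varphi_i$. To decide $\varphi_i$, the decoder subtracts from $y$ the codeword whose first $i-1$ message bits are its earlier decisions and whose other message bits are zero. It then evaluates $T_i$. Let $P_i$ be its error probability when it is given the correct earlier bits, and let
\[
P=\frac1n\sum_{i=1}^kP_i .
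\]
The decoder is \emph{one-step} if all its trees are.
\end{definition}

Each $P_i$, and hence $P$, is at most the BLER. If every code symbol has a voting tree on all of $\C$, no feedback is needed. Taking an information set as the message then gives $P\le\mathrm{BER}$.

\begin{exmp}
The decoder of~\cite{LSW} is one-step without feedback, as is its reliability-weighted version~\cite{Massey}. Reed's algorithm is one-step with feedback. So is Massey's multistep orthogonalization: take as message bits the sums it decides, omitting those determined by earlier ones. In that case $P\to0$ provided that all intermediate decisions are correct with probability tending to one.

Unrolling Gallager's algorithm A or B on a cycle-free neighborhood gives a voting tree, whatever the degrees and thresholds. A vanishing fraction of neighborhoods with cycles can be replaced by single leaves, which changes $P$ by $o(1)$.
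\end{exmp}

\section{Analysis of the Achievable Rates}\label{sec:analysis}
\subsection{Hard versus Soft Votes}
Consider independent votes of strengths $x=(x_1,\dots,x_t)\in[0,1)^t$. Let $\sigma_j=1$ if vote $j$ is right and $\sigma_j=-1$ otherwise, so that $\E\sigma_j=\sqrt{x_j}$. Put
\[
\ell_j=\artanh\sqrt{x_j},\qquad \Lambda=\sum_j\ell_j\sigma_j,\qquad m=\tanh\Lambda,\qquad Z=\prod_j\sqrt{1-x_j}.
\]
Then $m$ is the posterior probability of the true bit minus that of its complement. Define
\[
F(x)=\E m^2,\qquad H(x)=(\E|m|)^2,\qquad J(x)=\E(1-m^2)^2 .
\]
The best hard decision errs with probability $(1-\sqrt H)/2$, so it has strength $H$. The quantity $F$ is the soft counterpart of $H$. Clearly $H\le F$ and $J\le1-F$. If some $x_j=1$, we set $F=H=1$.

Let $\E_0$ denote expectation over uniform signs. The law of $\sigma$ has density $Ze^{\Lambda}$ with respect to the uniform law. Hence $\E[m\mid |m|]=m^2$, and for every even function $\Phi$,
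\begin{equation}\label{eq:tilt}
\E\Phi(\Lambda)=Z\,\E_0[\Phi(\Lambda)\cosh\Lambda].
\end{equation}
In particular $1-F=Z\,\E_0\sech\Lambda$ and $1-\sqrt H=Z\,\E_0e^{-|\Lambda|}$, so
\begin{equation}\label{eq:bhat}
1-F(x)\le e^{-\sum_jx_j/2},\qquad 1-H(x)\le2e^{-\sum_jx_j/2}.
\end{equation}

Fix $j$ and let $B=\tanh^2(\Lambda-\ell_j\sigma_j)$. Given $B$, we have $|m|=|\sqrt{x_j}\pm\sqrt B|/(1\pm\sqrt{x_jB})$ with probability $(1\pm\sqrt{x_jB})/2$. Therefore
\begin{align}
F&=1-\E\frac{(1-x_j)(1-B)}{1-x_jB}=x_j+\E\frac{B(1-x_j)^2}{1-x_jB},
&\frac{\partial F}{\partial x_j}&=\E\frac{(1-B)^2}{(1-x_jB)^2},\label{eq:F}\\
J&=\E\frac{(1-x_j)^2(1-B)^2(1+3x_jB)}{(1-x_jB)^3},
&\sqrt H&=\E\max\big(\sqrt{x_j},\sqrt B\big).\label{eq:J}
\end{align}
It follows that $F$ is nondecreasing and convex in each variable on $[0,1]$, and that $H\ge\max_jx_j$. Induction on $t$ also gives $1-F\ge\prod_j(1-x_j)$.

Given the channel strengths, define $\theta_v$ for all nodes of a voting tree, starting from the leaves. At a parity node take the product of the children's values, and at a vote node apply $H$ to them.

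\begin{lemma}\label{lem:hard}
Given the strengths, a voting tree with nonzero root functional errs on a uniform codeword of $\D$ with probability at least $(1-\theta_{\mathrm{root}})/4$.
\end{lemma}
\begin{proof}
By symmetry, the error at a non-root node has a law that does not depend on the codeword. The errors of siblings are independent because their leaves are disjoint. Call $1-2\Pr(\text{error})$ the bias of a node. We show by induction that the bias of $v$ is at most $\sqrt{\theta_v}$ in absolute value. Biases multiply at parity nodes. At a vote node, the actual inputs can be simulated by adding independent noise to inputs of the maximal biases. No rule on the latter has absolute bias above $\sqrt H$. Finally, $(1-\sqrt\theta)/2\ge(1-\theta)/4$.
\end{proof}

\subsection{An Auxiliary Channel}
Fix $u\in(0,1)$ and $a_1,\dots,a_n\in[0,1]$. Let $\beta=(1-\sqrt{1-u^2})/2$, so that $2\sqrt{\beta(1-\beta)}=u$. Put
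\[
\rho=\begin{pmatrix}1-\beta&0\\0&\beta\end{pmatrix},\qquad
O_j=\begin{pmatrix}\sqrt{a_j}&\sqrt{1-a_j}\\ \sqrt{1-a_j}&-\sqrt{a_j}\end{pmatrix},\qquad
\Delta_j=\rho^{1/2}O_j\rho^{1/2}.
\]
Since $O_j$ is a reflection, the matrices $(\rho+\Delta_j)/2$ and $(\rho-\Delta_j)/2$ are positive semidefinite. Their traces are $1-\alpha_j$ and $\alpha_j$, where $1-2\alpha_j=\sqrt{a_j(1-u^2)}$. Dividing them by their traces gives qubit states $\omega_{j,0}$ and $\omega_{j,1}$.

The \emph{auxiliary channel} draws independent error bits $e_j$ with $\Pr(e_j=1)=\alpha_j$. It outputs $y=c+e$ together with a quantum system $Q$ in the state $\bigotimes_j\omega_{j,e_j}$. Note that
\[
\E\,\omega_{j,e_j}=\rho,\qquad \E\big[(-1)^{e_j}\omega_{j,e_j}\big]=\Delta_j .
\]

Let $\varphi$ be a functional on a subcode $\D$. An \emph{estimate} of $\varphi$ from $S\subseteq[n]$ reads the bits and measures the qubits indexed by $S$, and outputs $X\in[-1,1]$. We require that $\xi=(-1)^{\varphi(c)}X$ have the same law for all $c\in\D$, and that $\E[\xi\mid|\xi|]=\xi^2$. The \emph{strength} of the estimate is $\E\xi^2$. Every functional has an estimate of strength $0$, and the zero functional has one of strength $1$.

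\begin{lemma}\label{lem:est}
Suppose that $\psi_1,\dots,\psi_t$ have estimates of strengths at least $s_1,\dots,s_t$ from disjoint sets. Then $\sum_l\psi_l$ has an estimate from their union of strength at least $\prod_ls_l$. If the $\psi_l$ are all equal, their common value has one of strength at least $F(s_1,\dots,s_t)$. Moreover, for every $R\subseteq[n]$, the functional $c(R)$ has an estimate from $R$ of strength
\begin{equation}\label{eq:G}
G(R)=\CT\prod_{j\in R}\Big(a_j+\frac{u(1-a_j)}2\,(z+z^{-1})\Big).
\end{equation}
\end{lemma}
\begin{proof}
Given $c$, estimates $X_l$ from disjoint sets are independent. For the first claim, output $\prod_lX_l$. For the second, output $\tanh\sum_l\artanh X_l$. Conditioning on the magnitudes $|X_l|$ shows that this is an estimate of strength $\E F(X_1^2,\dots,X_t^2)$. Apply Jensen's inequality in each variable, and then monotonicity. (This extremal property of the BSC is known; see~\cite{RP}.)

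For the last claim, index the standard basis of the qubits in $R$ by $\{0,1\}^R$. Let $V_w$ be the span of the basis vectors of weight $w$. On $V_w$, the matrix $\rho^{\otimes R}$ acts as the scalar $\pi_w=\beta^w(1-\beta)^{|R|-w}$. In each $V_w$ choose an orthonormal basis that diagonalizes the compression of $\Delta=\bigotimes_{j\in R}\Delta_j$ to $V_w$. Measure in the union of these bases.

An outcome $\nu\in V_w$ has probability $\pi_w$, and $Y=\E[(-1)^{e(R)}\mid\nu]$ equals $\langle\nu,\Delta\nu\rangle/\pi_w$. Output $X=(-1)^{y(R)}Y$. Then $\xi=(-1)^{e(R)}Y$, so $X$ is an estimate. By invariance of the Frobenius norm, its strength is
\[
\sum_w\sum_{\nu\in V_w}\frac{\langle\nu,\Delta\nu\rangle^2}{\pi_w}
=\sum_{|i|=|i'|}\frac{\Delta_{ii'}^2}{\sqrt{\pi_{|i|}\pi_{|i'|}}}
=\sum_{|i|=|i'|}\ \prod_{j\in R}\sqrt{\rho_{i_ji_j}\rho_{i'_ji'_j}}\,(O_j)_{i_ji'_j}^2,
\]
where $i,i'\in\{0,1\}^R$. At coordinate $j$, the two choices with $i_j=i'_j$ contribute $a_j$ in total. Each of the other two contributes $u(1-a_j)/2$. The condition $|i|=|i'|$ extracts the constant term in~\eqref{eq:G}.
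\end{proof}

The next lemma is a form of the bound on serial quantum encodings in~\cite{ANTV}.

\begin{lemma}\label{lem:conv}
Let $\C=\D_0\supset\D_1\supset\dots\supset\D_k=\{0\}$, where $\D_i$ is the kernel of a nonzero functional $\psi_i$ on $\D_{i-1}$. If each $\psi_i$ has an estimate on $\D_{i-1}$ of strength at least $s_i$, then
\[
\sum_{i=1}^kf(s_i)\le\sum_{j=1}^nf\big(a_j(1-u^2)\big)+nh(\beta).
\]
\end{lemma}
\begin{proof}
Let $c$ be uniform in $\C$. The system $Q$ has average state $\rho^{\otimes n}$, whose von Neumann entropy is $nh(\beta)$. Since $c$ and $y$ are classical, $I(c;Q\mid y)$ is at most this entropy. Hence
\[
I(c;y,Q)=I(c;y)+I(c;Q\mid y)\le\sum_j(1-h(\alpha_j))+nh(\beta),
\]
which is the claimed right-hand side.

Extend each $\psi_i$ linearly to $\C$, and put $M_i=\psi_i(c)$. These bits are independent and uniform, and they determine $c$. By the chain rule,
\[
I(c;y,Q)=\sum_iI(M_i;y,Q\mid M_1,\dots,M_{i-1}).
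\]
Given the earlier bits, $c$ lies in a known coset of $\D_{i-1}$. Subtract a representative from $y$, which leaves $e$ and $Q$ unchanged, and apply the estimate. Its output carries $\E f(\xi^2)\ge f(s_i)$ bits about $M_i$. By Holevo's bound~\cite{Holevo}, no measurement outcome carries more than the quantum mutual information. So the $i$th term is at least $f(s_i)$.
\end{proof}

Each term of the chain rule is bounded separately. The measurements for different $i$ therefore need not be compatible, and different trees may overlap arbitrarily.

\subsection{One-Step Decoding}
\begin{theorem}\label{thm:one}
Let $W$ be a BMS channel with $0<\bar\theta<1$. Every sequence of binary linear codes with one-step tree decoders and $P\to0$ satisfies
\begin{equation}\label{eq:M}
\limsup\frac kn\le M(\bar\theta):=\min_{0\le u\le\bar\theta}\Big[f\big((\bar\theta-u)(1+u)\big)+h\Big(\frac{1-\sqrt{1-u^2}}2\Big)\Big].
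\end{equation}
Moreover, $M(\bar\theta)<\Capa(W)$.
\end{theorem}
\begin{proof}
Let $R_1,\dots,R_t$ be the recovery sets of bit $i$, and put $A_i=\sum_l\bar\theta^{|R_l|}$. Apply Lemma~\ref{lem:hard} together with $1-H\ge1-F\ge\prod_l(1-x_l)$, and average over the strengths. As the sets are disjoint and nonempty,
\begin{equation}\label{eq:Pi}
4P_i\ge\prod_l\big(1-\bar\theta^{|R_l|}\big)\ge e^{-A_i/(1-\bar\theta)}.
\end{equation}

Fix $0<u<\bar\theta$, and take all $a_j$ equal to some $a$ with $(\bar\theta-u)/(1-u)<a<1$. Then $\lambda=a+u(1-a)$ exceeds $\bar\theta$. Suppose that $|R|=2l$. The $l$th power of the factor in~\eqref{eq:G} has $2l+1$ coefficients with sum $\lambda^l$, and $G(R)$ is the sum of their squares. Thus $G(R)\ge\lambda^{2l}/(2l+1)$. Adding a coordinate multiplies $G$ by at least $a$. So there is a constant $\kappa>0$ such that, for every $R$,
\[
G(R)\ge\frac{a\lambda^{|R|}}{|R|+1}\ge\kappa\,\bar\theta^{|R|}.
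\]
By Lemma~\ref{lem:est} and~\eqref{eq:bhat}, bit $i$ has an estimate on $\C_{i-1}$ of strength at least $1-e^{-\kappa A_i/2}$.

At most $n\sqrt P$ indices have $P_i>\sqrt P$. For the others, $A_i\to\infty$ uniformly by~\eqref{eq:Pi}. Lemma~\ref{lem:conv} now gives $\limsup k/n\le f(a(1-u^2))+h(\beta)$. Let $a$ decrease to $(\bar\theta-u)/(1-u)$. This proves~\eqref{eq:M}, the endpoints in $u$ following by continuity.

Finally, $(\bar\theta-u)(1+u)\le\bar\theta-u(1-\bar\theta)$. So the bracket in~\eqref{eq:M} is at most $f(\bar\theta)-u(1-\bar\theta)/2+O(u^2\log(1/u))$. For small $u>0$ this is less than $f(\bar\theta)\le\Capa(W)$.
\end{proof}

\begin{remark}
$M(\bar\theta)$ is the second linear programming bound of~\cite{MRRW} at relative distance $(1-\bar\theta)/2$. The choice $u=\bar\theta$ gives $M=O(\bar\theta^2\log(1/\bar\theta))$ as $\bar\theta\to0$, whereas $\Capa(W)\ge\bar\theta/2$. This choice is close to the argument of~\cite{KdW}, run with growing locality. It does not beat the capacity of $\mathrm{BSC}(p)$ for small $p$, where a small $u$ is needed.
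\end{remark}

\subsection{Any Number of Steps}
\begin{theorem}\label{thm:main}
Let $W$ be a BMS channel that is not an erasure channel. There is $\gamma=\gamma(W)>0$ such that every binary linear $[n,k]$ code and every tree decoder for it satisfy
\[
\frac kn\le(1-\gamma)\Capa(W)+\frac P\gamma .
\]
For each $p_0\in(0,1/2)$, a single $\gamma$ works for all $\mathrm{BSC}(p)$ with $p_0\le p<1/2$.
\end{theorem}

The proof weakens the leaves slightly and recovers the loss in one of two ways. A vote among comparable inputs recovers it when it is made soft. A long parity recovers it through~\eqref{eq:G}. The remaining case is a vote dominated by one input, and through such nodes we carry both options. The following lemma, proved afterwards, supplies the inequalities for votes.

\begin{lemma}\label{lem:vote}
For each $b\in(0,1)$ there are constants $K_1,c_1>0$ and $c_0\in(0,1]$ with the following properties. Let $1>x_1\ge\dots\ge x_t\ge0$, and let $w$ be the sum of those $x_j$ with $j\ge2$ and $x_j\le b$. Let $x_j/2\le x'_j\le x_j$ for all $j$, with $x'_j=x_j$ whenever $x_j>b$.
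\begin{enumerate}
\item[(a)] If $d=\sum_j(x_j-x'_j)\le1$, then $F(x)-F(x')\le K_1d\,J(x)$.
\item[(b)] $F(x)-H(x)\ge c_1\min(w,1)\,J(x)$.
\item[(c)] If $0<x_1\le b$ and $w\le c_0x_1$, then $F(x')/x'_1\ge(H(x)/x_1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: parameters.}
Since $W$ is not an erasure channel, there are $b\in(0,1)$ and $0<\vartheta\le b^2$ with
\[
C_0=\E\big[f(\theta_1)\mathbf 1\{\theta_1\le\vartheta\}\big]>0 .
\]
For the BSC take $b=1-2p_0$ and $\vartheta=(1-2p)^2$. Let $N$ be an integer that is large in terms of $b$, and put
\[
r=N^3,\qquad\eta=N^{-4},\qquad\tau=N^{-5},\qquad L=4\ln\frac1\tau,\qquad u=\frac{4\vartheta}{(1-b)r}.
\]
Condition on the strengths. Call coordinate $j$ \emph{weak} if $\theta_j\le\vartheta$. Use the auxiliary channel with $a_j=e^{-\eta}\theta_j$ for weak $j$, and $a_j=\theta_j$ otherwise.

For weak $j$ we have $u(1-a_j)/2\ge2a_j/r$. The numbers $\CT(1+\frac2r(z+z^{-1}))^l$ are at least $1$ and are supermultiplicative in $l$. At $l=r$ the value is at least $1+4(r-1)/r>e$. Hence every set $R$ of at least $r$ weak coordinates satisfies
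\begin{equation}\label{eq:gain}
G(R)\ge e^{|R|/(2r)}\prod_{j\in R}a_j\ge e^{\eta|R|}\prod_{j\in R}\theta_j .
\end{equation}

\emph{Step 2: an invariant.}
Call a node $v$ \emph{reliable} if $\theta_v\ge1-\tau$. Take a voting tree on a subcode $\D$ whose root is reliable and has a nonzero functional. Let $v^*$ be a node with these two properties such that no proper descendant has both. We claim that every proper descendant $v$ of $v^*$ is of one of the following two types. All estimates for $v$ use only the leaves of its subtree.
\begin{itemize}
\item \emph{Settled:} $\varphi_v$ has an estimate of strength at least $\theta_v$.
\item \emph{Pending:} the subtree of $v$ contains a set $R$ of weak leaves with $1\le|R|<r$, and a set $U$ of settled nodes whose subtrees are disjoint from one another and from $R$, such that
\[
\varphi_v(c)=c(R)+\sum_{v'\in U}\varphi_{v'}(c)\qquad(c\in\D).
\]
In addition, $\varphi_v$ has an estimate of strength at least $s$, where
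\begin{equation}\label{eq:inv}
s<\theta_v,\qquad A:=\prod_{j\in R}\theta_j\prod_{v'\in U}\theta_{v'}\le\theta_v,\qquad sA\ge e^{-\eta|R|}\theta_v^2 .
\end{equation}
\end{itemize}
Since $\eta r=1/N$ and $A\le\vartheta\le b^2$, a pending node satisfies
\begin{equation}\label{eq:pend}
s\ge e^{-1/N}\theta_v,\qquad\theta_v\le e^{1/N}A\le b .
\end{equation}
We prove the claim from the leaves upward. A node with $\theta_v=0$ or $\varphi_v=0$ is settled, so assume that neither holds. Then $v$ is not reliable, by the choice of $v^*$.

\emph{Leaves.} Leaf $j$ has an estimate of strength $G(\{j\})=a_j$. It is settled if it is not weak. Otherwise it is pending, with $R=\{j\}$, $U=\emptyset$ and $s=a_j$.

\emph{Parity nodes.} If all children are settled, so is $v$. Otherwise let $R$ be the union of the sets $R$ of the pending children. Let $U$ consist of their sets $U$ together with the settled children. Let $s$ be the product of the children's values $s$, using $\theta_{v'}$ for a settled child $v'$. Multiplying the children's inequalities gives~\eqref{eq:inv}. So $v$ is pending if $|R|<r$.

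If $|R|\ge r$, form a second estimate by multiplying the estimate~\eqref{eq:G} of $c(R)$ by those of the nodes in $U$. By~\eqref{eq:gain}, its strength is at least $e^{\eta|R|}A$. By~\eqref{eq:inv}, the two strengths have product at least $\theta_v^2$. One of them is therefore at least $\theta_v$, and $v$ is settled.

\emph{Vote nodes.} Let $x_1\ge\dots\ge x_t$ be the values $\theta$ of the children, so that $\theta_v=H(x)$. As $v$ is not reliable, $x_1<1$, and~\eqref{eq:bhat} gives $\sum_jx_j\le2\ln(2/\tau)\le L$. Let $x'_j=x_j$ for a settled child, and let $x'_j$ be the value $s$ of a pending child. By~\eqref{eq:pend}, Lemma~\ref{lem:vote} applies, with $x_j-x'_j\le x_j/N$ and $d\le L/N\le1$. By Lemma~\ref{lem:est}, $\varphi_v$ has an estimate of strength at least $F(x')$.

Suppose first that child $1$ is settled or that $w>c_0x_1$. Then $d\le(1+1/c_0)w/N$. Also $\min(w,1)\ge w/L$. Parts (a) and (b) give
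\[
F(x')-H(x)\ge wJ(x)\Big(\frac{c_1}L-\frac{K_1(1+1/c_0)}N\Big)\ge0
\]
for large $N$, because $L=20\ln N$. So $v$ is settled.

Otherwise child $1$ is pending and $w\le c_0x_1$. Let $v$ inherit $R$, $U$ and $A$ from that child, which carries the same functional. Then $A\le x_1\le\theta_v$, and part (c) gives
\[
F(x')A\ge x'_1A\,(\theta_v/x_1)^2\ge e^{-\eta|R|}\theta_v^2 .
\]
So $v$ is settled if $F(x')\ge\theta_v$, and is pending with $s=F(x')$ otherwise. This proves the claim.

\emph{Step 3: the node $v^*$.}
We show that $\varphi_{v^*}$ has an estimate of strength at least $1-K_2\tau$, where $K_2=1+K_1$. If $v^*$ is a leaf, it is not weak, and it has an estimate of strength $\theta_{v^*}$. It cannot be a parity node, since all its children would be reliable and one of them would have a nonzero functional.

If $v^*$ is a vote node, its children are not reliable. Define $x$ and $x'$ as above. When $\sum_jx_j>L$, \eqref{eq:bhat} gives $1-F(x')\le e^{-L/4}=\tau$. When $\sum_jx_j\le L$, we have $d\le1$ and $J(x)\le1-F(x)\le1-H(x)\le\tau$. Part (a) then gives $1-F(x')\le K_2\tau$.

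\emph{Step 4: a chain of subcodes.}
Start with $\D=\C$. While $\D\ne\{0\}$, let $i$ be the first index for which the message bit $\varphi_i$ is nonzero on $\D$. Then $\D\subseteq\C_{i-1}$, so $T_i$ restricts to a voting tree on $\D$. If its root is reliable, replace $\D$ by the kernel of $\varphi_{v^*}$. Otherwise replace $\D$ by the kernel of $\varphi_i$.

The second kind of step occurs at most once for each $i$. By Lemma~\ref{lem:hard}, it occurs only if bit $i$ has conditional error probability above $\tau/4$. On average over the strengths, there are thus at most $4nP/\tau$ such steps. Every other step contributes at least $f(1-K_2\tau)\ge1-h(K_2\tau)$ to the left side of Lemma~\ref{lem:conv}.

On the right side, convexity gives $f(a_j)\le e^{-\eta}f(\theta_j)\le(1-\eta/2)f(\theta_j)$ for weak $j$. Since $\beta\le u^2$, we also have $h(\beta)=O(u^{3/2})$, so $h(\beta)\le K_3\vartheta N^{-9/2}$ with $K_3$ depending only on $b$. Averaging Lemma~\ref{lem:conv} over the strengths yields
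\[
\big(1-h(K_2\tau)\big)\frac kn\le\Capa(W)-\frac{\eta C_0}2+K_3\vartheta N^{-9/2}+\frac{4P}\tau .
\]
Put $\zeta=\eta C_0/(8\Capa(W))$. Both $N^{-9/2}$ and $h(K_2\tau)$ are $o(\eta)$ as $N\to\infty$. Choose $N$ so large that $K_3\vartheta N^{-9/2}\le\eta C_0/4$ and $h(K_2\tau)\le\zeta$. Then
\[
\frac kn\le\frac{1-2\zeta}{1-\zeta}\Capa(W)+\frac{8P}\tau\le(1-\zeta)\Capa(W)+\frac{8P}\tau ,
\]
and we take $\gamma=\min(\zeta,\tau/8)$. This choice depends only on $b$ and on upper bounds for $\vartheta/C_0$ and $\Capa(W)/C_0$. For the BSC these ratios are at most $2$ and $1$, which gives the uniformity in $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
All constants depend only on $b$. We use that $x_j\le\ell_j^2\le x_j/(1-b)^2$ when $x_j\le b$.

(a) For $x_j\le b$, formulas~\eqref{eq:F} and~\eqref{eq:J} give
\[
\frac{\partial F}{\partial x_j}\le\frac J{(1-b)^2},\qquad\frac{\partial J}{\partial x_j}\ge-\frac{2J}{1-b}.
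\]
Move from $x$ to $x'$ one coordinate at a time. By the second inequality, $J$ stays at most $e^{2/(1-b)}J(x)$. Integrating the first proves (a).

(b) Assume that $w>0$. Let $\mu=\E|m|\ge\tanh\ell_1$ and $\Phi(z)=(|\tanh z|-\mu)^2\cosh z$. Since $F-H$ is the variance of $|m|$, \eqref{eq:tilt} gives
\[
F-H=Z\,\E_0\Phi(\Lambda),\qquad J=Z\,\E_0\sech^3\Lambda .
\]
Choose a set $I$ of the indices counted in $w$ with $\min(w,1)\le\sum_{j\in I}x_j\le2$. Put $V=\sum_{j\in I}\ell_j^2$ and $D=6/(1-b)$. Then $V\ge\min(w,1)$ and $4\sqrt V\le D$.

We need two facts. First, a weighted sum $S$ of uniform signs with variance $V'$ has $\E_0S^4\le3V'^2$. The Paley--Zygmund and Chebyshev inequalities therefore give
\begin{equation}\label{eq:PZ}
\Pr\big(\tfrac12\sqrt{V'}\le|S|\le4\sqrt{V'}\big)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18 .
\end{equation}
Second, suppose that $zz'\ge0$ and that $z,z'$ lie within distance $K$ of $z_0$. By the mean value theorem,
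\begin{equation}\label{eq:two}
\Phi(z)+\Phi(z')\ge\tfrac12e^{-K}(\tanh z-\tanh z')^2\cosh z_0\ge\tfrac12e^{-5K}(z-z')^2\sech^3z_0 .
\end{equation}

Let $I'=I\cup\{1\}$ if $\ell_1\le2D+1$, and let $I'=I$ otherwise. Condition on $z_0=\sum_{j\notin I'}\ell_j\sigma_j$. The sum $\Lambda-z_0$ has bounded variance and is subgaussian, so
\[
\E_0[\sech^3\Lambda\mid z_0]\le\sech^3z_0\;\E_0e^{3|\Lambda-z_0|}=O(\sech^3z_0).
\]
It remains to show that $\E_0[\Phi(\Lambda)\mid z_0]=\Omega(V\sech^3z_0)$. By symmetry we may assume that $z_0\ge0$.

Suppose that $\ell_1\le2D+1$. Deal the indices of $I'$ alternately into two groups, in decreasing order of $\ell_j$. The two resulting sums have bounded variances, each at least $V/2$. By~\eqref{eq:PZ}, with probability at least $1/64$ their absolute values both lie between $\sqrt{V/8}$ and a constant. Condition on these absolute values, and call them $S_1\ge S_2$. Then $\Lambda$ takes each of the nonnegative values $z_0+S_1\pm S_2$ with probability at least $1/4$. Now apply~\eqref{eq:two}.

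Suppose that $\ell_1>2D+1$, and put $S=\Lambda-z_0$. With probability at least $1/8$ we have $\sqrt V/2\le|S|\le D$. If $z_0\ge D$, apply~\eqref{eq:two} to $z_0\pm|S|$. If $z_0<D$, then $|\Lambda|\le2D$ on this event, so $\Phi(\Lambda)\ge(\tanh(2D+1)-\tanh2D)^2$. This positive constant suffices because $V$ is bounded.

(c) Here $w=\sum_{j\ge2}x_j\le1$. Put $\Lambda'=\sum_{j\ge2}\ell_j\sigma_j$, $B=\tanh^2\Lambda'$ and $V=\sum_{j\ge2}\ell_j^2=O(w)$. By~\eqref{eq:tilt} and the Cauchy--Schwarz inequality,
\[
\E B^2\le\E\Lambda'^4\le\big(\E_0\cosh^2\Lambda'\big)^{1/2}\big(\E_0\Lambda'^8\big)^{1/2}\le\sqrt{105}\,e^VV^2=O(w^2).
\]
By~\eqref{eq:J}, $H(x)\le\E\max(x_1,B)\le x_1+\E B^2/x_1$. Hence $H(x)/x_1\le1+O((w/x_1)^2)$. On the other hand, \eqref{eq:F} and~\eqref{eq:bhat} give
\[
F(x')-x'_1\ge(1-b)^2F(x'_2,\dots,x'_t)\ge(1-b)^2(1-e^{-w/4})\ge(1-b)^2w/8 .
\]
Hence $F(x')/x'_1\ge1+(1-b)^2w/(8x_1)$. When $w/x_1\le c_0$ and $c_0$ is small enough, this linear gain exceeds the quadratic one, which proves (c).
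\end{proof}

\begin{remark}[Sharpness]
Erasure channels are a true exception. There a vote node can copy any child whose value the erasure pattern determines. Successive cancellation decoding of polar codes is then a tree decoder, and it achieves capacity~\cite{Arikan}. The same codes show that hard decisions are essential to Theorem~\ref{thm:main}, since with soft messages they achieve capacity on every BMS channel.

On the BSC with $p$ near $1/2$, a constant fraction of capacity is achievable. Repeat each symbol of a $(3,6)$-regular code of large girth $O((1-2p)^{-2})$ times, vote on the copies, and run Gallager's decoder~\cite{Gallager}. So as $p\to1/2$, the best fraction of capacity for tree decoders stays between two constants in $(0,1)$. For one-step decoders it tends to zero.
\end{remark}

\subsection{Dependent Votes}
A \emph{round} of MLD replaces every symbol of the current word by the unweighted majority of its parities over pairwise disjoint recovery sets. The symbol itself is allowed as a recovery set. In a second round, disjoint sets may depend on the same channel outputs, so Theorem~\ref{thm:main} does not apply.

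\begin{proposition}\label{prop:two}
For every $p\in(0,1/2)$ and $\varepsilon>0$, there is a binary linear code of rate at least $1-h(p)-\varepsilon$ on which two rounds of MLD, with different recovery sets, give BER at most $\varepsilon$ over $\mathrm{BSC}(p)$.
\end{proposition}
\begin{proof}
Take a linear code $\C'$ of rate at least $1-h(p)-\varepsilon/2$ and maximum-likelihood BLER at most $\varepsilon/2$. Expand the likelihood $\prod_j(1+(1-2p)(-1)^{c_j+y_j})$, as in~\cite{HR}. This shows that the optimal decision on $(-1)^{c_i}$ is the sign of
\[
\sum_R(1-2p)^{|R|}(-1)^{y(R)},
\]
where $R$ runs over all recovery sets of $c_i$. Replace the weights by positive rationals close enough to preserve every nonzero sign, and clear denominators. We obtain an optimal decision that is the majority over a list $R_{i,1},\dots,R_{i,t_i}$ of possibly overlapping sets. Let $t=\max_it_i$.

Let $\C$ consist of the arrays $(c_z)_{z\in[N]^t}$ of codewords of $\C'$ that sum to zero along every axis-parallel line. The blocks with $z\in[N-1]^t$ can be chosen freely, and every other block is a sum of free blocks. Take $N$ with $(1-1/N)^t\ge1-\varepsilon/2$, which gives the claimed rate.

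In the first round, give each symbol a single recovery set, namely its expression in terms of the free blocks. Afterwards the free blocks are as received, and all line sums of the current word vanish. In the second round, give symbol $i$ of block $z$ the sets $R_{i,l}\times(L_l\setminus\{z\})$ for $l\le t_i$, where $L_l$ is the line through $z$ in direction $l$. These are disjoint recovery sets. The parity of the $l$th set equals the parity of block $z$ over $R_{i,l}$. So every free block is decoded by the bitwise optimal rule for $\C'$. The other blocks form a fraction at most $\varepsilon/2$.
\end{proof}

\section{Numerical Evaluation}\label{sec:num}
The table compares capacity with the bound of Theorem~\ref{thm:one} at $u=\bar\theta$, rounded up. The first channel is the one simulated in~\cite{LSW}.
\begin{center}
\begin{tabular}{l|ccccc}
Channel&$\mathrm{BSC}(0.2)$&$\mathrm{BSC}(0.3)$&$\mathrm{BSC}(0.4)$&$\mathrm{BEC}(0.5)$&$\mathrm{BEC}(0.8)$\\\hline
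Capacity&0.278&0.119&0.0290&0.500&0.200\\
One-step rate at most&0.212&0.057&0.0051&0.355&0.082
\end{tabular}
\end{center}
By contrast, the constant $\gamma$ produced by our proof of Theorem~\ref{thm:main} is very small, and we have not optimized it.

\section{Conclusion}\label{sec:conc}
For binary linear codes on BMS channels, hard-decision majority logic with independent votes achieves capacity exactly when the channel is an erasure channel. On every other BMS channel, no choice of locality, availability or number of steps closes the gap. We do not know whether reliable one-step MLD can have positive rate on a fixed noisy channel. It also remains to find the true size of the multistep gap, and to decide whether a gap persists when each vote passes on a bounded number of bits instead of one.

\begin{thebibliography}{99}
\bibitem{Reed} I. S. Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{Trans. IRE Prof. Group Inf. Theory}, 1954.
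\bibitem{Massey} J. L. Massey, \emph{Threshold Decoding}. MIT Press, 1963.
\bibitem{LSW} H. Ly, E. Soljanin, and P. Whiting, ``Majority-logic decoding of binary locally recoverable codes: A probabilistic analysis,'' arXiv:2601.08765, 2026.
\bibitem{Mazumdar} A. Mazumdar, ``Capacity of locally recoverable codes,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2023.
\bibitem{TB} I. Tamo and A. Barg, ``Bounds on locally recoverable codes with multiple recovering sets,'' in \emph{Proc. ISIT}, 2014.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{LMSS} M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{BKLM} D. Burshtein, M. Krivelevich, S. Litsyn, and G. Miller, ``Upper bounds on the rate of LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, 2002.
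\bibitem{SU} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{BRU} L. Bazzi, T. Richardson, and R. Urbanke, ``Exact thresholds and optimal codes for the binary-symmetric channel and Gallager's decoding algorithm A,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{HU} S. H. Hassani and R. Urbanke, ``Polar codes: Robustness of the successive cancellation decoder with respect to quantization,'' in \emph{Proc. ISIT}, 2012.
\bibitem{KdW} I. Kerenidis and R. de Wolf, ``Exponential lower bound for 2-query locally decodable codes via a quantum argument,'' \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{ANTV} A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, ``Dense quantum coding and quantum finite automata,'' \emph{J. ACM}, 2002.
\bibitem{AG} O. Alrabiah and V. Guruswami, ``Binary code rate bounds via classical--quantum channels,'' preprint, 2026 (cited from memory).
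\bibitem{Mossel} E. Mossel, ``Recursive reconstruction on periodic trees,'' \emph{Random Structures Algorithms}, 1998.
\bibitem{JKLM} V. Jain, F. Koehler, J. Liu, and E. Mossel, ``Accuracy-memory tradeoffs and phase transitions in belief propagation,'' in \emph{Proc. COLT}, 2019.
\bibitem{MRRW} R. McEliece, E. Rodemich, H. Rumsey, and L. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1977.
\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{RP} H. Roozbehani and Y. Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' preprint, 2019.
\bibitem{Holevo} A. S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel,'' \emph{Probl. Inf. Transm.}, 1973.
\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, 2009.
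\bibitem{HR} C. Hartmann and L. Rudolph, ``An optimum symbol-by-symbol decoding rule for linear codes,'' \emph{IEEE Trans. Inf. Theory}, 1976.
\end{thebibliography}
\end{document}
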